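# Sharp Stability of the Interarrival Embedding for Temporal Point Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

The interarrival embedding of Cariou-Kotlarek and Lampos turns an event sequence on $[0,T]$ into a continuous path, to which signature methods apply. Their stability theorem gives the Lipschitz constant $5T$. It also gives a $1/2$-Hölder inverse on sequences whose gaps are at least $\delta$, with a constant that is superexponential in $T/\delta$. We show that the best Lipschitz constant is $T/2$, and that the inverse on these sequences is Lipschitz, with a constant of exact order $T/\delta^2$. We then remove the separation assumption. For arbitrary sequences, event locations are recovered in Hausdorff distance with Hölder exponent $1/3$. For laws with bounded factorial moment densities, including Poisson and exponential Hawkes processes, the inverse is $1/2$-Hölder in Wasserstein distance. Both exponents are optimal. As an application, convergence of expected signatures and of mean event counts implies Wasserstein convergence of the point processes.

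## 1 Introduction

A temporal point process (TPP) is a random collection of event times [1]. Its counting path has jumps, whereas the classical signature transform acts on continuous paths [2]. Cariou-Kotlarek and Lampos [3] connect the two through the interarrival embedding $\Phi$, which interpolates the waiting times linearly. They then train a generative model by matching expected signatures of embedded paths. For this to be meaningful, sequences with close embeddings should be close themselves.

The main theorem of [3] answers this question in part. It states that $\Phi$ is injective and $5T$-Lipschitz, and that its inverse $\Psi$ is $1/2$-Hölder on sequences whose gaps are at least $\delta$. The Hölder constant given there is at least $(T/\delta)^{\lfloor T/\delta\rfloor}$, and it involves a further quantity obtained by compactness. Without separation, $\Psi$ is shown to be nowhere continuous. Poisson and Hawkes processes have arbitrarily short gaps, so the theorem provides no inverse bound for their laws. A sharper description of the embedding is listed in [3] as an open problem.

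Our contributions are as follows.

1. We find the best Lipschitz constant of $\Phi$. We prove that $\Psi$ is Lipschitz on separated sequences, and determine its constant up to an absolute factor (Section 4.1).
2. We prove two inverse bounds without separation, one for event locations and one for laws (Section 4.1).
3. We deduce that expected signatures and the mean event count together control Wasserstein convergence (Section 4.2).
4. We give examples showing that the exponents and the dependence on $\delta$ are optimal (Section 5).

## 2 Related Work

The closest result is the stability theorem of [3], and we know of no later improvement of it. From that paper we take the embedding, the backshift transform, and the observation that $\Phi$ barely detects an event near time $0$. A remark in [3] sketches a polynomial constant, still with exponent $1/2$, when consecutive slopes are bounded away from each other. We make no assumption on slopes. The metric on counting paths goes back to Xiao et al. [4].

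Other lifts of jump data include the Marcus lift [5, 6] and the continuous injective embeddings of Walker et al. [7]. Spike trains have been compared through their interspike intervals [8] and through Hausdorff-type metrics [9]. These works do not treat the inverse of $\Phi$.

Our proofs use three classical ideas. The first is to conjugate a map to a unit shift, as in Abel's functional equation [10]. The second is the Green function of the discrete second difference. The third, needed only for Corollary 7, is the Stone–Weierstrass argument for expected signatures of compactly supported laws [11, 12].

## 3 Preliminaries

**Counting Paths.** Fix $T>0$. An element $\eta\in\mathcal N$ is a finite sequence of events $0<t_1<\dots<t_m<T$, identified with the path $\eta_t=\#\{1\le k\le m:t_k\le t\}$.

**Convention 1 (Grids and Gaps).** Throughout, $\eta$ has $m$ events $t_k$ and $\xi$ has $n$ events $s_j$. We put $t_k=0$ for $k\le0$ and $t_k=T$ for $k>m$, and extend $(s_j)$ in the same way. We write $\tau_k=t_k-t_{k-1}$. The *grid* of $\eta$ is $G_\eta=\{t_0,\dots,t_{m+1}\}$, and its *gaps* are the intervals between consecutive grid points. The *sieve* $\mathcal N_\delta$ consists of the sequences with $\tau_1,\dots,\tau_{m+1}\ge\delta$.

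The counting-path metric has the two expressions [3, Appendix A.2]
$$d_{\mathcal N}(\eta,\xi)=\int_0^T|\eta_t-\xi_t|\,dt=\sum_{k\ge1}|t_k-s_k|.\tag{1}$$
We write $d_H(\eta,\xi)$ for the Hausdorff distance between $G_\eta$ and $G_\xi$.

**Definition 2 (Interarrival Embedding [3]).** The function $\Phi(\eta)$ is affine on each gap of $\eta$ and equals $\tau_k$ at $t_k$ for $0\le k\le m+1$. We set
$$d_\Phi(\eta,\xi)=\|\Phi(\eta)-\Phi(\xi)\|_{L^1[0,T]}.$$
The inverse of $\Phi$ on its image is denoted by $\Psi$.

**Laws.** For a law $P$ on $\mathcal N$, let $\bar n(P)$ be the mean number of events. We only consider laws with $\bar n(P)<\infty$. The Wasserstein distances $W_1(P,Q)$ and $W_\Phi(P,Q)$ are the infima of $\mathbb E\,d_{\mathcal N}(\eta,\xi)$ and $\mathbb E\,d_\Phi(\eta,\xi)$ over all couplings of $\eta\sim P$ and $\xi\sim Q$.

**Definition 3 (Regular Law).** A law is *regular* if its first seven factorial moment measures have bounded densities. That is, there is $\Lambda<\infty$ such that, for $1\le r\le7$ and all Borel $F\ge0$,
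$$\mathbb E\sum_{1\le k_1<\dots<k_r\le m}F(t_{k_1},\dots,t_{k_r})\le\Lambda\int_{[0,T]^r}F.\tag{2}$$

**Signatures.** Let $S(\eta)$ be the signature of $t\mapsto(t,\Phi(\eta)_t)$, the family of all its iterated integrals. By the shuffle identity, a product of signature coordinates is a fixed linear combination of signature coordinates [2]. The loss $\mathrm{Sig\text{-}W}_1^{(M)}(P,Q)$ of [3] is the Euclidean distance between $\mathbb E_PS$ and $\mathbb E_QS$, both truncated at degree $M$.

## 4 Stability of the Interarrival Embedding

### 4.1 Theoretical Guarantees

The conditioning of $\Psi$ is controlled by products of adjacent gaps. Put
$$\gamma(\eta)=\min_{1\le k\le m}\tau_k\tau_{k+1},$$
with $\gamma(\eta)=\infty$ if $m=0$. On $\mathcal N_\delta$ we have $\gamma\ge\delta^2$.

**Theorem 4 (Sharp Stability, proofs in Appendix A and Section 5).** Let $\eta,\xi\in\mathcal N$ have $m$ and $n$ events.

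1. **Lipschitz continuity.** We have
$$d_\Phi(\eta,\xi)\le\frac T2\,d_{\mathcal N}(\eta,\xi),$$
and $T/2$ is the best constant.

2. **Lipschitz inverse.** If $m\ge n$, then
$$d_{\mathcal N}(\eta,\xi)\le\frac{2\sqrt2\,T}{\gamma(\eta)}\,d_\Phi(\eta,\xi).$$
In particular, $\Psi$ is Lipschitz on every $\Phi(\mathcal N_\delta)$. For $\delta\le T/4$,
$$\frac{T-\delta}{\delta^2}\le\operatorname{Lip}\big(\Psi|_{\Phi(\mathcal N_\delta)}\big)\le\frac{2\sqrt2\,T}{\delta^2}.$$

3. **Locations without separation.** We always have
$$d_H(\eta,\xi)^3\le10\,T\,d_\Phi(\eta,\xi),\qquad d_H(\eta,\xi)^2\le9\big(\min(m,n)+1\big)\,d_\Phi(\eta,\xi).$$
Each inequality is attained up to an absolute factor by pairs with $d_\Phi$ arbitrarily small.

4. **Laws without separation.** If $P$ is regular, there is $C=C(\Lambda,T)$ such that, for every $Q$,
$$W_1(P,Q)\le C\,W_\Phi(P,Q)^{1/2}+T\big(\bar n(Q)-\bar n(P)\big)_+.$$
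If both laws satisfy (2), the last term can be omitted. The exponent $1/2$ is optimal, even among Poisson laws of intensity at most $1$.

Part 2 constrains only the sequence with more events. Part 3 explains the discontinuity of $\Psi$ found in [3]. A small change in the embedding can alter the number of events near an existing grid point, but it cannot create an event far from the grid. In part 4, regularity is needed only for the data law $P$, so $Q$ can be the law of any generator with finite mean count.

Part 2 also settles the growth of the Hölder constant in [3].

**Corollary 5 (The Hölder Constant).** For $\delta\le T/2$, the least $\kappa$ such that $d_{\mathcal N}\le\kappa\,d_\Phi^{1/2}$ on $\mathcal N_\delta$ satisfies
$$\tfrac1{16}(T/\delta)^{3/2}\le\kappa\le2^{1/4}(T/\delta)^{3/2}.$$

The proof in [3] recovers events one at a time and loses a factor $T/\delta$ at each step. We instead regard $d_\Phi$ as the area between two polygons, and assign to each event a defect that is bounded by the area inside one rectangle. The rectangles are disjoint, so the errors add. The same local estimate gives a discrete convexity inequality, from which part 3 follows.

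### 4.2 Consequences for Counting-Path Distributions

The two corollaries and the following proposition are proved in Appendix B.

**Proposition 6 (Examples of Regular Laws).** A TPP $N$ whose conditional intensity is at most $\Lambda_0(1+N_{t-})$, for a constant $\Lambda_0$, is regular.

This covers all processes with bounded intensity, and linear Hawkes processes with bounded baseline and kernel that start from an empty history. The next result does not require regularity.

**Corollary 7 (Consistency of the Signature Loss).** Suppose that $\mathrm{Sig\text{-}W}_1^{(M)}(P,Q_i)\to0$ for every $M$, and that $\limsup_i\bar n(Q_i)\le\bar n(P)$. Then $W_1(P,Q_i)\to0$. The condition on the mean counts cannot be dropped.

## 5 Extremal Examples

This section proves the optimality claims of Theorem 4.

**The forward constant.** Let $\eta$ have one event $t_1$ and let $\xi$ have none. Then $d_\Phi=t_1(T-t_1)/2$ and $d_{\mathcal N}=T-t_1$. Their ratio tends to $T/2$ as $t_1\uparrow T$.

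**The inverse constant.** For $\delta\le T/4$, the sequences $\eta=(\delta,2\delta,3\delta)$ and $\xi=(2\delta,3\delta)$ lie in $\mathcal N_\delta$. Their embeddings differ by a tent of height $\delta$ over $[\delta,3\delta]$. Hence $d_\Phi=\delta^2$, while $d_{\mathcal N}=T-\delta$.

**The Hausdorff bounds.** Fix an integer $r\ge2$ and a number $L\ge1$. On the horizon $T=2r^2+1+L$, prescribe the gap lengths
$$\begin{aligned}\eta&:\quad1,3,\dots,2r-1,\ 2r-1,\dots,3,1,\ 1,\ L,\\ \xi&:\quad2,4,\dots,2r-2,\ 2r,\ 2r-2,\dots,4,2,\ 1,\ L.\end{aligned}$$
Then $\min(m,n)=2r$. Before time $2r^2$, the events of $\eta$ are the midpoints of the gaps of $\xi$. Therefore $d_H=r$, and the two embeddings agree at those events.

The difference $\Phi(\xi)-\Phi(\eta)$ vanishes on the first and last gaps of $\eta$. On each of the other $2r$ gaps its graph is a triangle. The height is $1$ on the second gap of length $2r-1$, and it is the reciprocal of the gap length on the remaining $2r-1$ gaps. Thus
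$$d_\Phi=\frac{2r-1}2+(2r-1)\cdot\frac12=2r-1.$$
It follows that $d_H^2\ge\frac14(\min(m,n)+1)\,d_\Phi$ for every $L$, and that $d_H^3\ge\frac14T\,d_\Phi$ for $L=1$.

Both relations are unchanged by rescaling time. After rescaling to a fixed horizon, $d_\Phi\to0$ as $r\to\infty$ or as $L\to\infty$. So the best exponent is $1/3$ on $\mathcal N$, and it is $1/2$ under any fixed bound of at least five on the number of events.

**The exponent for laws.** Let $P$ be the unit-rate Poisson law and let $0<h<T$. Obtain $Q_h$ by deleting all events in $(0,h]$. This deletion changes the embedding by at most $h$ in the uniform norm, and it changes the sequence with probability at most $h$. Hence $W_\Phi(P,Q_h)\le Th^2$. Testing against the $1$-Lipschitz functional $\eta\mapsto\int_0^T\eta_t\,dt$ gives
$$W_1(P,Q_h)\ge\int_0^h(T-t)\,dt\ge Th/2.$$
Since $\bar n(Q_h)\le\bar n(P)$, no exponent above $1/2$ is possible.

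The count term is also needed when $Q$ is arbitrary. Inserting an event at time $h$ into each sample of $P$ gives $W_\Phi\le2Th$ and $W_1\ge T-h$.

## 6 Conclusion

The interarrival embedding is bi-Lipschitz on every sieve. Its best forward constant on $\mathcal N$ is $T/2$, and its inverse constant on $\mathcal N_\delta$ has order $T/\delta^2$. Separation is unnecessary for the stable recovery of event locations and of regular laws, where the optimal exponents are $1/3$ and $1/2$. For generative modelling, the results show that the mean event count is the only statistic that must be added to the expected signature to guarantee Wasserstein convergence. Appendix C lists what remains open.

# Appendix

## A Proofs of Theorem 4

Throughout, $\varepsilon=d_\Phi(\eta,\xi)$. We use the backshift transform $f_\eta(t)=t-\Phi(\eta)_t$ of [3]. It is continuous, nondecreasing and affine on each gap, and
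$$f_\eta(t_k)=t_{k-1}\quad(0\le k\le m+1),\qquad\varepsilon=\|f_\eta-f_\xi\|_{L^1}.$$

### A.1 $\Phi$ is $T/2$-Lipschitz

*Proof of part 1.* Assume $m\le n$. Put $e_k=s_k-t_k$ and $t_k^\theta=t_k+\theta e_k$. For $0<\theta<1$, the times $t_1^\theta,\dots,t_n^\theta$ form an element of $\mathcal N$. Denote its gap lengths by $\tau_k^\theta$ and its backshift transform by $f^\theta$. The map $(\theta,t)\mapsto f^\theta(t)$ is locally Lipschitz on $(0,1)\times[0,T]$, and it vanishes on the first gap.

For $1\le k\le n$ and $0<u<1$,
$$f^\theta\big((1-u)t_k^\theta+ut_{k+1}^\theta\big)=(1-u)t_{k-1}^\theta+ut_k^\theta.$$
Differentiating in $\theta$ shows that, at this point,
$$\partial_\theta f^\theta=(1-u)e_{k-1}+ue_k-\frac{\tau_k^\theta}{\tau_{k+1}^\theta}\big((1-u)e_k+ue_{k+1}\big).$$
We integrate with $dt=\tau_{k+1}^\theta\,du$ and use $e_0=e_{n+1}=0$:
$$\begin{aligned}\|\partial_\theta f^\theta\|_{L^1}&\le\frac12\sum_{k=1}^n\Big[\tau_{k+1}^\theta\big(|e_{k-1}|+|e_k|\big)+\tau_k^\theta\big(|e_k|+|e_{k+1}|\big)\Big]\\&\le\frac12\sum_{k=1}^n\big(\tau_{k-1}^\theta+\tau_k^\theta+\tau_{k+1}^\theta+\tau_{k+2}^\theta\big)|e_k|\le\frac T2\,d_{\mathcal N}(\eta,\xi).\end{aligned}$$
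Outside the two grids, $f^\theta$ converges pointwise to $f_\eta$ as $\theta\downarrow0$ and to $f_\xi$ as $\theta\uparrow1$. By bounded convergence, these limits also hold in $L^1$. Integrating over $\theta$ completes the proof. ∎

### A.2 $\Psi$ is Lipschitz on Each Sieve

Let $R_\eta=\{(t,s)\in(0,T)^2:s<f_\eta(t)\}$, and let $\Delta$ be the symmetric difference of $R_\eta$ and $R_\xi$. Its area is $|\Delta|=\varepsilon$.

The set $R_\eta$ is the interior of the polygon with vertices $(t_1,t_0),\dots,(t_{m+1},t_m),(T,0)$. The reflection $(t,s)\mapsto(T-s,T-t)$ maps it to the corresponding set for the reversed sequence, whose events are the times $T-t_k$. In particular, **reversing time in both sequences preserves $\varepsilon$.**

Put $c_0=\sqrt2-1$.

**Lemma S1 (Affine Lower Bound).** If $g$ is affine on a compact interval $I$ with endpoint $e$, then $\int_I|g|\ge c_0|I|\,|g(e)|$.

*Proof.* We may assume $g(e)=1$. Let $-r$ be the value at the other endpoint. If $r\le0$, the mean of $|g|$ is at least $1/2$. If $r>0$, the mean is $(1+r^2)/(2(1+r))$, and $1+r^2-2c_0(1+r)=(r-c_0)^2\ge0$. ∎

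**Definition S2 (Defects and Boxes).** For $1\le k\le m$, let $[a,b]$ be the gap of $\xi$ with $a\le t_k<b$. Set
$$p_k=\min\Big\{1,\frac{t_k-a}{\tau_k}\Big\},\qquad q_k=\min\Big\{1,\frac{b-t_k}{\tau_{k+1}}\Big\},\qquad w_k=p_k+q_k-1.$$
The *total defect* is $D=\sum_{k=1}^m(w_k)_+$. The *box* of event $k$ is $B_k=(t_k,t_{k+1})\times(t_{k-1},t_k)$.

The boxes are pairwise disjoint, and $w_k\le\min(p_k,q_k)\le1$.

**Lemma S3 (Box Inequality).** For each $k$, we have $\tau_k\tau_{k+1}w_k\le2\sqrt2\,|\Delta\cap B_k|$. Consequently,
$$\sum_{k=1}^m\tau_k\tau_{k+1}(w_k)_+\le2\sqrt2\,\varepsilon.\tag{3}$$

*Proof.* Drop the index from $p,q,w$ and assume $w>0$, so that $a<t_k<b$. Map $B_k$ onto the unit square by
$$u=\frac{t-t_k}{\tau_{k+1}},\qquad v=\frac{s-t_{k-1}}{\tau_k}.$$
Then $R_\eta$ becomes $\{v<u\}$. Let $A=|\Delta\cap B_k|/(\tau_k\tau_{k+1})$ be the area of $\Delta$ in this square.

*Step 1: The strip $\{u<q\}$.* For $0\le u\le q$, the time $t$ lies in $[a,b]$. There $f_\xi$ is affine and at most $f_\xi(b)=a$. In the new coordinates it is therefore an affine function $\varphi\le1-p$. The part of $\Delta$ in the strip has area
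$$\int_0^q|u-\varphi(u)_+|\,du.$$
If $\varphi(0)\ge0$, then $\varphi\ge0$ by monotonicity. Since $q-\varphi(q)\ge w$, Lemma S1 bounds the area below by $c_0qw$. If $\varphi(0)<0$, then $\varphi(u)_+\le(1-p)u/q$. The integrand is then at least $uw/q$, and the area is at least $qw/2$. In both cases the area is at least $c_0qw$.

*Step 2: The strip $\{v>1-p\}$.* Time reversal acts on the square by $(u,v)\mapsto(1-v,1-u)$ and exchanges $p$ with $q$. By Step 1, the part of $\Delta$ in this strip has area at least $c_0pw$.

*Step 3: The overlap.* The intersection of the two strips misses $R_\xi$, because $\varphi\le1-p$. The part of $\Delta$ inside it is thus the triangle $\{1-p<v<u<q\}$, which has area $w^2/2$. As $p+q=1+w$, we obtain
$$A\ge c_0w(1+w)-\frac{w^2}2\qquad\text{and}\qquad A\ge\frac{w^2}2.$$
Adding $1-2c_0>0$ times the second inequality to the first gives $(2-2c_0)A\ge c_0w$. Finally, $(2-2c_0)/c_0=2\sqrt2$. ∎

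**Lemma S4 (Defects Control the Counting Metric).** For all $\eta,\xi\in\mathcal N$,
$$d_{\mathcal N}(\eta,\xi)\le T\big(D+(n-m)_+\big)\le T\,(2D+n-m).$$

*Proof.* Let $U:\mathbb R\to[0,T]$ interpolate the values $U(k)=t_k$ linearly. Let $H:[0,T]\to[0,m+1]$ be the inverse of its restriction to $[0,m+1]$. On $[t_1,T]$, this function solves Abel's equation $H\circ f_\eta=H-1$. Define
$$\theta_j=H(s_j)-j\qquad(0\le j\le n+1),$$
so that $\theta_0=0$ and $\theta_{n+1}=m-n$.

*Step 1: Increments.* We claim that, for $0\le j\le n$,
$$\theta_{j+1}-\theta_j\le\sum_{\substack{1\le i\le m\\ s_j\le t_i<s_{j+1}}}w_i.$$
If the sum is empty, then $[s_j,s_{j+1}]$ lies in one gap of $\eta$, and the left side is at most $0$. Otherwise, let the sum run over $k\le i\le l$. Then $H(s_j)=k-p_k$ and $H(s_{j+1})=l+q_l$. Also $q_i=p_{i+1}=1$ for $k\le i<l$. Both sides therefore equal $p_k+q_l+l-k-1$.

*Step 2: Oscillation.* By Step 1, the positive increments of $(\theta_j)$ have a sum $V\le D$. The absolute values of the negative increments sum to $V+n-m$. In particular, $m-n\le D$. With $\alpha=\max_j\theta_j\ge0$ and $\beta=-\min_j\theta_j\ge0$, we get
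$$\alpha+\beta\le\max\{V,\,V+n-m\}\le D+(n-m)_+.$$

*Step 3: Summation.* For $j\le n+1$ we have $s_j=U(j+\theta_j)$. For larger $j$ we have $s_j=T=U(j+\alpha)$. Hence both $s_j$ and $t_j$ lie in $[U(j-\beta),U(j+\alpha)]$ for every $j\ge1$. For noninteger $v$, we have $\sum_{j\in\mathbb Z}U'(j+v)=\sum_k\tau_k=T$. By (1),
$$d_{\mathcal N}(\eta,\xi)\le\sum_{j\in\mathbb Z}\int_{-\beta}^{\alpha}U'(j+v)\,dv=T(\alpha+\beta).$$
This proves the first inequality. The second follows from $(n-m)_+=n-m+(m-n)_+\le n-m+D$. ∎

*Proof of part 2.* Inequality (3) gives $D\le2\sqrt2\,\varepsilon/\gamma(\eta)$. For $m\ge n$, Lemma S4 gives $d_{\mathcal N}(\eta,\xi)\le TD$. For a pair in $\mathcal N_\delta$, take $\eta$ to be the sequence with more events. ∎

### A.3 Event Locations are Stable on All of $\mathcal N$

List $G_\eta\cup G_\xi$ as $0=z_0<\dots<z_K=T$. If a point $z$ belongs to both grids, put $\pi(z)=0$. Otherwise $z$ lies in the interior of a gap $[a,b]$ of the other grid, and we put
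$$\pi(z)=(z-a)(b-z).$$
In this second case, we call $z$ *solitary* if it is the only point of its own grid in $(a,b)$. For a solitary point $z_r$, we have $a=z_{r-1}$ and $b=z_{r+1}$.

Write $\pi_r=\pi(z_r)$ and $\Pi=\max_r\pi_r$. Then
$$d_H(\eta,\xi)^2\le\Pi\le T^2/4.\tag{4}$$

**Lemma S5 (Approximate Convexity).**

(i) If $z_r$ is not solitary, then $\pi_r\le\varepsilon/c_0$.

(ii) We have $\displaystyle\sum_{z_r\text{ solitary}}(2\pi_r-\pi_{r-1}-\pi_{r+1})_+\le8\sqrt2\,\varepsilon$.

*Proof.* (i) The claim is trivial at points common to both grids. For other points, exchanging the sequences and reversing time if necessary, we may assume $z_r=t_k$ and $a<t_k<t_{k+1}<b$.

On $[t_{k+1},b]$ we have $f_\eta\ge t_k$ and $f_\xi\le a$. On $[t_k,t_{k+1}]$, the difference $f_\eta-f_\xi$ is affine, and it is at least $t_k-a$ at the right endpoint. By Lemma S1,
$$\varepsilon\ge(t_k-a)\big(c_0\tau_{k+1}+b-t_{k+1}\big)\ge c_0\pi_r.$$

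(ii) Let $z_r=t_k$ be solitary, so that $t_{k-1}\le a<t_k<b\le t_{k+1}$. With $p=p_k$ and $q=q_k$,
$$\pi_r=pq\,\tau_k\tau_{k+1},\qquad\pi_{r-1}=p(1-p)\tau_k^2,\qquad\pi_{r+1}=q(1-q)\tau_{k+1}^2.$$
These formulas remain valid when $a$ or $b$ belongs to both grids. Since $(1-p)(1-q)=pq-w_k$, the inequality of arithmetic and geometric means gives
$$\pi_{r-1}+\pi_{r+1}\ge2\tau_k\tau_{k+1}\sqrt{pq\,(pq-w_k)}\ge2\tau_k\tau_{k+1}\big(pq-(w_k)_+\big).$$
Thus $2\pi_r-\pi_{r-1}-\pi_{r+1}\le2\tau_k\tau_{k+1}(w_k)_+$. By (3), the solitary events of $\eta$ contribute at most $4\sqrt2\,\varepsilon$ to the sum. By symmetry, so do those of $\xi$. ∎

**Proposition S6 (Bounds on $\Pi$).** We have
$$\Pi\le9\big(\min(m,n)+1\big)\varepsilon\qquad\text{and}\qquad\Pi^{3/2}\le10\,T\varepsilon.$$

*Proof.* For $i<j<l$, the Green formula for the second difference reads
$$\pi_j=\frac{(l-j)\pi_i+(j-i)\pi_l}{l-i}+\sum_{i<r<l}\frac{(\min(j,r)-i)(l-\max(j,r))}{l-i}\,(2\pi_r-\pi_{r-1}-\pi_{r+1}).$$
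The coefficients in the sum lie in $[0,(l-i)/4]$. If all of $z_{i+1},\dots,z_{l-1}$ are solitary, Lemma S5(ii) therefore gives
$$\pi_j\le\max(\pi_i,\pi_l)+2\sqrt2\,(l-i)\,\varepsilon.\tag{5}$$
Fix $j$ with $\pi_j=\Pi$.

*First bound.* If $z_j$ is not solitary, apply Lemma S5(i). Otherwise, let $z_i$ and $z_l$ be the nearest points on each side that are not solitary. They exist because $z_0$ and $z_K$ belong to both grids. Consecutive solitary points alternate between the two sequences, so $l-i\le2\min(m,n)+2$. By (5) and Lemma S5(i),
$$\Pi\le\big(1+\sqrt2+4\sqrt2\,(\min(m,n)+1)\big)\varepsilon\le9\big(\min(m,n)+1\big)\varepsilon.$$

*Second bound.* If $\Pi\le20\varepsilon$, the claim follows from $\sqrt\Pi\le T/2$. Suppose that $\Pi>20\varepsilon$. Let $i<j<l$ be the nearest indices on each side with $\pi_i,\pi_l\le\Pi/3$. For $i<r<l$ we have $\pi_r>\Pi/3>\varepsilon/c_0$, so $z_r$ is solitary. Now (5) gives
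$$\Pi\le3\sqrt2\,(l-i)\,\varepsilon,$$
and in particular $l-i\ge5$.

Each of these solitary points satisfies $z_{r+1}-z_{r-1}\ge2\sqrt{\pi_r}\ge2\sqrt{\Pi/3}$. Summing over $r$ gives
$$T\ge(l-i-1)\sqrt{\Pi/3}\ge\tfrac45(l-i)\sqrt{\Pi/3}.$$
The last two displays imply $\Pi^{3/2}\le\frac{15\sqrt6}{4}T\varepsilon\le10\,T\varepsilon$. ∎

Part 3 follows from (4) and Proposition S6.

### A.4 $\Psi$ is Hölder Continuous on Regular Laws

We first show that a long gap fixes the positions of the events near it. For $1\le k\le m$, put
$$\ell_k=\min(\tau_k,\tau_{k+1}),\qquad L_k=\max(\tau_{k-1},\tau_k,\tau_{k+1},\tau_{k+2}).$$

**Lemma S7 (Events Near a Long Gap).** For $1\le k\le m$,
$$\operatorname{dist}(t_k,G_\xi)\le\frac{36(m+1)\,\varepsilon}{L_k}\qquad\text{and}\qquad w_k\le\frac{36(m+1)\,\varepsilon}{\ell_kL_k}.$$

*Proof.* The second bound follows from the first, since $w_k\le\min(p_k,q_k)\le\operatorname{dist}(t_k,G_\xi)/\ell_k$.

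Put $L=L_k$ and $\rho=9(m+1)\varepsilon/L$. Proposition S6 gives $\Pi\le\rho L$. If $\rho\ge L/16$, then (4) gives $\operatorname{dist}(t_k,G_\xi)\le\sqrt{\rho L}\le4\rho$, as required. Assume from now on that $\rho<L/16$. Reversing time if necessary, we may suppose that $L=t_{i+1}-t_i$ with $i\in\{k,k+1\}$.

*Step 1: The endpoints of the long gap.* Let $[a,b]$ be a gap of $\xi$ containing the midpoint of $[t_i,t_{i+1}]$. If $a>t_i$, then $\pi(a)\ge(a-t_i)L/2$. If $a<t_i$, then $\pi(t_i)\ge(t_i-a)L/2$. Hence $|a-t_i|\le2\rho$, and in the same way $|b-t_{i+1}|\le2\rho$. This settles the case $i=k$.

*Step 2: The case $i=k+1$.* Let $\lambda$ be the affine function on $\mathbb R$ that agrees with $f_\eta$ on $[t_i,t_{i+1}]$. It has slope $\tau_{k+1}/L\le1$ and satisfies $\lambda(t_i)=t_k$. Thus $|\lambda(a)-t_k|\le2\rho$.

The function $g=\lambda-f_\xi$ is affine on $[a,b]$. The interval $I=[a,b]\cap[t_i,t_{i+1}]$ has length at least $3L/4$, and $\int_I|g|\le\varepsilon$. By Lemma S1, $|g|\le4\varepsilon/(3c_0L)$ at both ends of $I$. The point $a$ lies within $2\rho\le|I|/6$ of $I$, so linear extrapolation gives
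$$|g(a)|\le\frac43\cdot\frac{4\varepsilon}{3c_0L}\le\rho.$$
Therefore $|f_\xi(a)-t_k|\le3\rho$. Since $f_\xi(a)\in G_\xi$, the proof is complete. ∎

For $x>0$, let $J(x)=\#\{1\le k\le m:\ell_kL_k<x\}$. Below, $C$ denotes constants that depend only on $\Lambda$ and $T$.

**Lemma S8 (Poorly Conditioned Events are Rare).** If the law of $\eta$ satisfies (2), then $\mathbb E[m^3J(x)]\le Cx$ for all $x>0$.

*Proof. Step 1: Inserting the weight.* For $r\le4$ and $m\ge r$, we have $m^3\le C\big(1+\binom{m-r}3\big)$. The binomial coefficient counts the ways to extend a set of $r$ events to a set of $r+3$ events. Applying (2) at orders $r$ and $r+3$ gives
$$\mathbb E\Big[m^3\sum_{1\le k_1<\dots<k_r\le m}F(t_{k_1},\dots,t_{k_r})\Big]\le C\int_{[0,T]^r}F.\tag{6}$$

*Step 2: The case $m\le2$.* Here $L_k\ge T/3$ for every event. If $J(x)>0$, then some event lies within $3x/T$ of $0$, of $T$, or of another event. By (2), this has probability at most $Cx$. Moreover, $m^3J(x)\le16$ in this case.

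*Step 3: The case $m\ge3$.* Let
$$Y_x=\{y\in[0,T]^3:\min(y_1,y_2,y_3)\cdot\max(y_1,y_2,y_3)<x\}.$$
Ordering the coordinates shows that
$$|Y_x|\le6\int_0^T\!\!\int_0^{y_3}\frac{x}{y_3}\,dy_2\,dy_3=6Tx.$$
If $\ell_kL_k<x$ and $i=\min(k,m-1)$, then $(\tau_i,\tau_{i+1},\tau_{i+2})\in Y_x$. Hence
$$J(x)\le2\,\#\{1\le i\le m-1:(\tau_i,\tau_{i+1},\tau_{i+2})\in Y_x\}.$$
For $2\le i\le m-2$, the vector $(t_{i-1},\tau_i,\tau_{i+1},\tau_{i+2})$ is the image of four event times under a fixed volume-preserving linear map. For $i=1$ and for $i=m-1$, the triple of gap lengths is the image of three event times under a fixed volume-preserving affine map. Thus (6), with $r=4$ and $r=3$, bounds the contribution of this case by $C|Y_x|$. ∎

*Proof of part 4.* Take any coupling of $\eta\sim P$ and $\xi\sim Q$, and fix $y>0$. By Lemma S7, an event with $\ell_kL_k\ge72m^2y$ has $w_k\le\varepsilon/(my)$. Every other event has $w_k\le1$. Therefore, with $J=0$ when $m=0$,
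$$D\le\frac\varepsilon y+J(72m^2y).$$
Splitting according to $2^i\le m<2^{i+1}$ and applying Lemma S8 gives
$$\mathbb E\,J(72m^2y)\le\sum_{i\ge0}8^{-i}\,\mathbb E\big[m^3J(72\cdot4^{i+1}y)\big]\le Cy.$$
Optimising over $y$ yields $\mathbb ED\le C(\mathbb E\varepsilon)^{1/2}$. By Lemma S4,
$$\mathbb E\,d_{\mathcal N}(\eta,\xi)\le C(\mathbb E\varepsilon)^{1/2}+T\big(\bar n(Q)-\bar n(P)\big).$$
Taking the infimum over couplings proves the inequality. If both laws satisfy (2), we may label them so that $\bar n(P)\ge\bar n(Q)$, which removes the last term. ∎

## B Proofs of the Consequences

*Proof of Corollary 5.* On $\mathcal N_\delta$ we have $0\le\eta_t\le t/\delta$, so $d_{\mathcal N}\le T^2/(2\delta)$. Multiplying this by the bound in part 2 of Theorem 4 gives $d_{\mathcal N}^2\le\sqrt2\,(T/\delta)^3d_\Phi$.

For the lower bound, put $r=\lfloor T/(2\delta)\rfloor$ and $h=T/(2r)\in[\delta,2\delta)$. Let $\eta$ and $\xi$ have equally spaced grids with spacings $h$ and $2h$. The $r$ additional events of $\eta$ have mean $T/2$, so $d_{\mathcal N}=rT/2=T^2/(4h)$. Both embeddings take values in $[0,2h]$, so $d_\Phi\le2hT$. Hence
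$$\frac{d_{\mathcal N}^2}{d_\Phi}\ge\frac{T^3}{32h^3}\ge\frac{(T/\delta)^3}{256}.\qquad∎$$

*Proof of Proposition 6.* Let $N'$ be the birth process with $N'_0=0$ and intensity $\Lambda_0(1+N'_{t-})$. Construct $N$ and $N'$ by thinning the same unit Poisson measure on $[0,T]\times\mathbb R_+$. By induction along the events, every event of $N$ is an event of $N'$.

The process $N'$ has the law of a Poisson process with random intensity $Z\Lambda_0e^{\Lambda_0t}$, where $Z$ is exponential with mean $1$ [13]. Its $r$th factorial moment density is therefore at most $r!\,(\Lambda_0e^{\Lambda_0T})^r$. The same bound holds for $N$. ∎

*Proof of Corollary 7. Step 1: Convergence in $W_\Phi$.* Each function $\Phi(\eta)=\mathrm{id}-f_\eta$ starts at $0$ and has total variation at most $2T$. So every signature coordinate is bounded on $\mathcal N$. By Helly's selection theorem, the closure $\mathcal K$ of $\Phi(\mathcal N)$ in $L^1$ is compact.

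The moments $x\mapsto\int_0^Tt^jx(t)\,dt$, $j\ge0$, are continuous on $\mathcal K$ and separate its points. By the Stone–Weierstrass theorem, polynomials in these moments are dense in $C(\mathcal K)$. By the shuffle identity, each such polynomial, evaluated at $\Phi(\eta)$, is a fixed linear combination of coordinates of $S(\eta)$. The laws $\Phi_\sharp Q_i$ therefore converge weakly to $\Phi_\sharp P$. Since $\mathcal K$ is compact, they also converge in Wasserstein distance.

The set $\Phi(\mathcal N)$ is the union of the compact sets $\Phi(\mathcal N_{1/j})$, $j\ge1$, and $\Psi$ is continuous on each of them. Thus $\Psi$ is Borel, and couplings of the embedded laws pull back to $\mathcal N$. It follows that $W_\Phi(P,Q_i)\to0$.

*Step 2: Convergence in $W_1$.* For $y>0$, let $K_y(\eta)=\#\{1\le k\le m:\tau_k\tau_{k+1}<y\}$. By (3), $D\le2\sqrt2\,\varepsilon/y+K_y(\eta)$. Lemma S4 then gives
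$$W_1(P,Q_i)\le T\Big(\frac{4\sqrt2}{y}\,W_\Phi(P,Q_i)+2\,\mathbb E_PK_y+\bar n(Q_i)-\bar n(P)\Big).$$
Let $i\to\infty$ and then $y\downarrow0$. Since $K_y\le m$, dominated convergence gives $\mathbb E_PK_y\to0$. Hence $W_1(P,Q_i)\to0$.

*Step 3: Necessity of the count condition.* Let $P$ be concentrated on the empty sequence, and $Q_i$ on the sequence with a single event at $h_i\downarrow0$. The time-augmented embedding of the latter has two segments, with increments $(h_i,h_i)$ and $(T-h_i,T-2h_i)$. Its signature converges to that of the single segment $(T,T)$, which is the time-augmented embedding of the empty sequence. However, $W_1(P,Q_i)=T-h_i\to T$. ∎

## C Limitations

The forward constant and the exponents in Theorem 4 are exact. The numerical constants in parts 2 and 3 are determined only up to absolute factors, and we have not optimised the constant or the number of moments in part 4. Corollary 7 uses every signature degree and gives no rate at a fixed truncation. Like the theorem of [3], our results concern unmarked sequences and the embedding that includes the final gap up to $T$.
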